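# Robust Feedback in Heteroscedastic Linear Models with Normal Regressors

Claude

*Autonomous unpublished manuscript*

*Key words and phrases.* Feedback, variance function, misspecification, outliers, minimax rate, sliced inverse regression.

**Abstract.** When the error scale of a linear model is a function $H$ of the mean $\tau$, the spread of the responses carries information about the regression parameter. We determine, up to constant factors, how much of this "feedback" survives outliers and errors in specifying $H$. The $p\ge3$ regressors are standard normal, the nominal errors are symmetric, $H$ is a constant plus a power-like function of $|\tau|$, and the loss is the error in the direction of the slope vector. For small departures that preserve the median, and $\log N\le p\le cN$, the minimax error is the smaller of two explicit rates, one for weighting and one for feedback. It is attained in polynomial time without knowledge of $H$, the error law or the size of the departure. For $H(\tau)=\sigma|\tau|^\theta$ with $0<\theta<1$ the rate is $p/N$, which is polynomially faster than that of any weighted M-estimate using the true weights. Our feedback estimate keeps this rate under a small fixed proportion of arbitrary outliers.

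## 1. Introduction

Let $(x_i,Y_i)$ be independent observations from

$$Y_i=\tau_i+\sigma_i\epsilon_i,\qquad \tau_i=\beta_0+x_i\beta,\qquad \sigma_i=H(\tau_i),\qquad i=1,\dots,N. \tag{1.1}$$

Here $x_i$ is $(1\times p)$, and $\epsilon_i$ is independent of $x_i$ with a symmetric distribution $F$. Familiar choices of $H$ are

$$H(\tau)=\sigma(1+|\tau|)^\theta, \tag{1.2a}$$
$$H(\tau)=\sigma|\tau|^\theta\qquad\text{(Box and Hill (1974))}, \tag{1.2b}$$
$$H(\tau)=\sigma(1+\theta\tau^2)^{1/2}\qquad\text{(Jobson and Fuller (1980))}. \tag{1.2c}$$

There are two ways to use such a model. The first is to estimate weights. Carroll and Ruppert (1982a) showed that M-estimates with estimated weights are asymptotically as good as those with the true weights, provided $H$ is parametric, smooth and bounded away from zero. Carroll (1982) and Robinson (1987) treated least squares with nonparametric variance functions. In all this work the estimate with known weights is the standard to be reached.

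The second way is feedback, which uses the fact that $\sigma_i$ depends on $\beta$. Jobson and Fuller (1980) showed that this improves on weighted least squares when the errors are normal and $H$ is correct. Carroll and Ruppert (1982a, Section 5) raised two objections. Feedback is sensitive to outliers, and they left open how it might be made robust. Also, an error of order $N^{-1/2}$ in $H$ can cost more than feedback gains; see Carroll and Ruppert (1982b). These objections concern a particular estimate. We ask how much feedback *any* estimate can safely use.

We answer this at the level of rates for the direction of $\beta$. We assume standard normal regressors and a nonparametric class of even functions $H$, which contains (1.2a)–(1.2c) for $\theta\ge0$. Let $\kappa$ measure the departure from (1.1), counting both outliers and errors in $H$. If $\kappa$ is below a fixed constant, the median is preserved, and $\max(3,\log N)\le p\le cN$, then the minimax error is of order

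$$\min\{R_w(p/N),\ R_f(p/N,\kappa)\}. \tag{1.3}$$

Here $R_w$ is the rate for weighting and $R_f$ is an explicit rate for feedback. The lower bound holds for each $H$ separately, even if $H$ is known and the errors are known to be normal. The upper bound is attained by a single polynomial-time estimate that is given none of $H$, $F$ and $\kappa$.

Formula (1.3) shows where the caution of Carroll and Ruppert is needed. If $H(0)>0$, a fixed departure eventually makes feedback useless for the rate. If $H(0)=0$, then $R_f$ is of order $p/N$ and a small fixed departure does not change this. In (1.2b) with $0<\theta<1/2$, for instance, known weights give an error of order at least $(p/N)^{1/2}$, while robust feedback gives $p/N$.

The closest earlier result is that of Baby, Das, Nagaraj and Netrapalli (2023). They consider normal regressors, normal errors, and a scale that is exactly the absolute value of a linear form. They obtain squared error $1/N+(p/N)^2$ for the whole vector, up to logarithms. Their model includes (1.2b) with $\theta=1$, where feedback and weighting have the same rate. Sarantsev (2026) studies fast rates for weighted least squares with observed weights. Compton and Schramm (2026) treat unknown variances unrelated to the regressors, and Zhou, Venkataramanan and Zou (2026) analyze high-dimensional Huber regression under heteroscedasticity. It is classical that a singularity in a parametric likelihood can give rate $1/N$ (Ibragimov and Has'minskii (1981)). General robust substitutes for maximum likelihood exist (Baraud, Birgé and Sart (2017)), but their risk bounds contain the Hellinger distance to the model, which does not vanish under a fixed departure.

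Our construction borrows slicing and principal Hessian directions from Li (1991, 1992), shrinking slabs from halfspace learning (Awasthi, Balcan and Long (2017)), and a selection rule from Lepskii (1990).

## 2. A robust feedback estimate

Write $\lambda=\|\beta\|$, $b=\beta/\lambda$ and $D=p+\log N$. Let $\rho(u,b)$ be the sine of the angle between $u$ and $b$; this is a metric on lines. A number $A\ge3$ appears in the assumptions below. All constants, including the tuning constants $B_1,B_2,B_3$, depend only on $A$.

We first describe the departures from (1.1). Given $x$, with probability $1-\pi(x)$ we observe

$$Y=\tau+e^{\eta(x)}H(\tau)\epsilon .$$

With probability $\pi(x)$ we observe an outlier, whose law may depend on $x$ in any way. Put $k(x)=\min\{1,|\eta(x)|+\pi(x)\}$. The law of $(x,Y)$ belongs to $\mathcal N(\kappa)$ if

$$E\{k(x)^2;\ xu\in I\}\le\kappa^2\min(1,|I|) \tag{2.1}$$

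for every unit vector $u$ and interval $I$. It suffices that $|\eta(x)|+\pi(x)\le\kappa$ for all $x$. The true scale need not be a function of the mean.

To define the feedback rate, let

$$g(t)=1-\frac{H(0)}{H(\lambda t)},\qquad V(\delta,T)=\delta^2\int_\delta^T\frac{g(t)^2}{t^2}\,dt .$$

Call $\delta\in(0,1]$ *$(a,\kappa)$-visible* if

$$V(\delta,T)\ge a+\kappa^2T\quad\text{for some }T\in[2\delta,2]. \tag{2.2}$$

Let $R_f(a,\kappa)$ be the infimum of the visible $\delta$, or 1 if there are none.

The meaning of (2.2) is as follows. Turning $b$ through an angle $\delta$ changes $\log H(\tau)$ by about $\delta g(t)/t$ at distance $t$ from the hyperplane $\tau=0$. Thus $V$ is the squared signal within distance $T$. It must exceed the sampling error $a\approx p/N$ plus the squared bias $\kappa^2T$.

The basic operation is a *probe*. It takes a unit vector $u$, a resolution $d$ and a batch of observations, and it estimates the plane spanned by $u$ and $b$. A *configuration* consists of

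- a choice $v_i=x_iu$ or $v_i=-x_iu$;
- an anchor $z\in d\mathbb Z\cap[-2A,2A]$;
- a slope $m\in\mathbb R$;
- an integer $J\ge0$ with $t_J\le16$, where $t_j=2^{j+3}d$.

For $0\le j\le J$, slab $j$ consists of the $n_j$ observations with $v_i\in[z+t_j,z+2t_j)$. Let $y_j$ be the upper decile of $Y_i-mv_i$ in this slab. Let $M$ be the matrix with rows

$$n_j^{-1/2}\sum_{i\in\text{slab }j}1\{Y_i-mv_i>y_j\}\,x_i(I_p-uu'),$$

an empty slab giving a zero row. Put $n_+=\sum_j n_j$. Among configurations with $n_+>0$, choose one maximizing

$$(\|M\|-B_1D^{1/2})/n_+^{1/2}, \tag{2.3}$$

where $\|M\|$ is the operator norm. The probe returns the plane spanned by $u$ and the leading right singular vector $\hat e$ of $M$. Criterion (2.3) selects the signal that could withstand the largest departure, which is why $\kappa$ need not be known.

We use only the first third of the sample. For each integer $K$ with $7\le K\le\log_2N$, take from it disjoint batches of sizes $\lfloor2^{l-K}N/3\rfloor$, $l=6,\dots,K-1$, and perform Steps (i) and (ii). An operation that is undefined returns an arbitrary value.

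**Step (i).** On batch 6, for every $y$, average $1\{Y_i>y\}x_i$ and $1\{Y_i>y\}(x_i'x_i-I_p)$. Take the average of largest operator norm, and let $u$ be its leading right singular vector.

**Step (ii).** For $l=7,\dots,K-1$, put $d=2^{-l}$ and choose orthonormal $f_1,f_2\perp u$. Using batch $l$, probe at the unit vectors along $u+10df_1$ and $u+10df_2$. Replace $u$ by a unit vector minimizing the sum of squared distances to the two planes returned. Call the final vector $u_K$.

**Step (iii).** Let $\hat u=u_K$ for the largest $K$ such that $\rho(u_K,u_{K'})\le2^{1-K'}$ for all $7\le K'\le K$.

**Theorem 1.** *Assume B1–B4 below. With probability at least $1-1/N$,*

$$\rho(\hat u,b)\le C\,R_f(D/N,\kappa).$$

The assumptions are these.

**B1.** The $x_i$ are $N(0,I_p)$ with $p\ge3$. Also $\beta\ne0$ and $|\beta_0|\le A\lambda$.

**B2.** $H$ is even and continuous. On $(0,\infty)$ it is positive, nondecreasing and continuously differentiable, with
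$$A^{-1}\{H(t)-H(0)\}\le tH'(t)\le A\{H(t)-H(0)\}.$$

**B3.** $F$ has a symmetric density with $A^{-1}e^{-Ay^2}\le f(y)\le A(1+|y|)^{-1-1/A}$.

**B4.** The observations are i.i.d. from a law in $\mathcal N(\kappa)$, with $\kappa\le\kappa_0$ and $N\ge C_0D$. Here $\kappa_0\in(0,1/6]$ and $C_0$ depend only on $A$.

Appendix B contains the proof. Condition B2 holds for (1.2a)–(1.2c), and for a constant plus a power, with $A$ depending only on $\theta\ge0$. It does not restrict the overall noise level and it allows $H(0)=0$. Condition B3 admits normal, contaminated normal and Cauchy errors. The outliers in Theorem 1 need not be symmetric.

A probe depends on $m$ only through the ordering of the $Y_i-mv_i$, and there are $O(N^2)$ such orderings. Hence $\hat u$ requires polynomially many sorts and singular value decompositions.

## 3. Combining feedback with weighting

Feedback alone may be worse than weighting. We therefore form a confidence ellipsoid about a weighted estimate and allow feedback to act only inside it. The rate for weighting is

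$$R_w(a)=\{a/W(a)\}^{1/2},\qquad W(a)=\lambda^2\int_0^1H(\lambda(t\vee a))^{-2}\,dt .$$

**Step (iv).** Divide $[-2A-2,2A+2]$ into intervals $I$ of a common length $h$ between $B_2D/N$ and $2B_2D/N$. In the second third of the sample, fit the full linear model by least absolute deviations to the observations with $x_i\hat u\in I$. Let $\hat s_I$ be the median absolute residual.

**Step (v).** In the last third, put $\hat\sigma_i=\hat s_I$ if $x_i\hat u\in I$, and discard observations that lie in no $I$. Let $(\tilde\beta_0,\tilde\beta)$ minimize $\sum|Y_i-\alpha_0-x_i\alpha|/\hat\sigma_i$, and set

$$\mathcal E=\Big\{(\alpha_0,\alpha):\ \sum\{\alpha_0-\tilde\beta_0+x_i(\alpha-\tilde\beta)\}^2/\hat\sigma_i^2\le B_3D\Big\}.$$

**Step (vi).** Among unit vectors $\hat b$ for which $\mathcal E$ contains a point $(\hat\beta_0,\hat\beta)$ with $\hat\beta\in\mathbb R\hat b$, choose one minimizing $\rho(\hat b,\hat u)$ to within $1/N$.

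Steps (iv) and (v) are linear programs. Step (vi) is a bisection on the angle, each stage of which consists of two second-order cone problems.

**Theorem 2.** *Assume B1–B4, and that the outlier law given $x$ has $\tau$ as a median. Put $a=D/N$. With probability at least $1-2/N$,*

$$\rho(\hat b,b)\le C\min\{R_w(a),\ R_f(a,\kappa)\} \tag{3.1}$$

*and, with the expectation taken over a new $x$,*

$$E_x\frac{(\hat\beta_0+x\hat\beta-\tau)^2}{H(|\tau|\vee\lambda a)^2}\le Ca. \tag{3.2}$$

Appendix C contains the proof. The median condition holds for symmetric outliers, and it places no further restriction on $\eta$. Inequality (3.2) concerns the whole parameter. It says that the error is of the usual order $D/N$ in the norm given by the true weights, capped on a set of probability $O(D/N)$. Thus errors in $H$ of size up to $\kappa_0$ cannot spoil the order of accuracy obtained by weighting.

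## 4. Lower bounds

**Theorem 3.** *Assume B1–B3, condition C1 below, $p\le N$ and $\kappa\le1/6$. Fix $H$, $F$, $\beta_0$ and $\lambda$, and put $a=p/N$.*

*(a) Let $b^*$ be any estimate, possibly depending on $H,F,\beta_0,\lambda,\kappa$. There are a direction $b$ and a law in $\mathcal N(\kappa)$ with $\pi\equiv0$ under which*

$$P\big[\rho(b^*,b)\ge c\min\{R_w(a),R_f(a,\kappa)\}\big]\ge1/2 .$$

*(b) Let $\beta^*$ be computed from $(x_i,Y_i,\sigma_i)$, and be regression equivariant for fixed $\{\sigma_i\}$. Under the exact model (1.1), its distance from the line $\mathbb Rb$ is at least $c\lambda R_w(a)$ with probability at least $1/2$.*

**C1.** For all real $m$ and $\ell$, the Kullback–Leibler divergence satisfies
$$\mathrm{KL}\{\mathcal L(m+e^\ell\epsilon)\,\|\,F\}\le A(m^2+\ell^2)e^{A\max(\ell,0)}.$$

Appendix D contains the proof. For standard normal errors the divergence is $(m^2+e^{2\ell}-1-2\ell)/2$, so C1 holds. Part (b) covers every weighted M-estimate with the true weights.

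If $p\ge\log N$, replacing $D/N$ by $p/N$ changes both rates by constant factors only, by (A.1) and Lemma A.1. Theorems 2 and 3(a) then give (1.3).

## 5. Examples

Write $a=p/N$. We assume the conditions of Theorems 2 and 3, with $p\ge\log N$ and $\kappa$ small. Constants may now depend on $\theta>0$.

*The Box–Hill model.* In (1.2b), $g\equiv1$ and $V(\delta,2\delta)=\delta/2$. Hence $a\le R_f\le4a$. For $\lambda=\sigma=1$ we obtain the following orders.

| Power | Known weights, $R_w$ | Robust feedback and minimax rate |
|---|---|---|
| $0<\theta<1/2$ | $a^{1/2}$ | $a$ |
| $\theta=1/2$ | $\{a/\log(1/a)\}^{1/2}$ | $a$ |
| $1/2<\theta<1$ | $a^\theta$ | $a$ |
| $\theta\ge1$ | $a^\theta$ | $a^\theta$ |

The last column does not involve $\kappa$. By Theorem 1, an error of order $a$ is also achieved with asymmetric outliers.

*Models (1.2a) and (1.2c).* Let $\lambda\ge1$. For $\delta\ge1/\lambda$ we have $V(\delta,T)\asymp\delta$. For $\delta<1/\lambda$ we have $V(\delta,T)\le C\delta^2\lambda^2\min(T,1/\lambda)$, and this order is reached at $T=2/\lambda$. Therefore

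$$R_f\asymp a+(a/\lambda)^{1/2}+\kappa/\lambda .$$

For $\lambda=1$ the minimax rate is $\min\{\sigma a^{1/2},\,a^{1/2}+\kappa\}$. When $\sigma$ is large, feedback gains a factor $\sigma$ as long as $\kappa\le a^{1/2}$, and the gain is gone once $\kappa\ge\sigma a^{1/2}$. The first threshold corresponds to the $N^{-1/2}$ of Carroll and Ruppert, now as a limit on all estimates.

*A fixed $H$.* Fix $H$, $\lambda$ and $\kappa>0$, and let $a\to0$. Then *feedback improves on the order of $R_w$, in the sense that $R_f/R_w\to0$, if and only if $H(0)=0$ and $H(t)/t\to\infty$ as $t\downarrow0$.*

To see this, note that (2.2) forces $\delta g(t)/t\ge\kappa$ for some $t\ge\delta$. If $H(0)>0$, then $g(0+)=0$, so $R_f$ is bounded away from zero while $R_w\to0$. If $H(0)=0$, then $(R_f/R_w)^2\asymp aW(a)$. Taking $\lambda=1$,
$$aW(a)=\{a/H(a)\}^2+a\int_a^1\{t/H(t)\}^2t^{-2}\,dt ,$$
which tends to zero exactly when $t/H(t)\to0$.

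We have not treated fixed or nonnormal designs, an unknown design covariance, or exponential $H$. The constants in the proofs are large, and we make no claim about small samples. For $p<\log N$ the upper bounds have $p+\log N$ where the lower bounds have $p$.

## References

Awasthi, P., Balcan, M.-F. and Long, P. M. (2017). The power of localization for efficiently learning linear separators with noise. *J. ACM* 63.

Baby, D., Das, A., Nagaraj, D. and Netrapalli, P. (2023). Near optimal heteroscedastic regression with symbiotic learning. arXiv:2306.14288.

Baraud, Y., Birgé, L. and Sart, M. (2017). A new method for estimation and model selection: ρ-estimation. *Invent. Math.* 207, 425–517.

Box, G. E. P. and Hill, W. J. (1974). Correcting inhomogeneity of variance with power transformation weighting. *Technometrics* 16, 385–389.

Carroll, R. J. (1982). Adapting for heteroscedasticity in linear models. *Ann. Statist.* 10, 1224–1233.

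Carroll, R. J. and Ruppert, D. (1982a). Robust estimation in heteroscedastic linear models. *Ann. Statist.* 10, 429–441. Also report AFOSR-TR-81-0219 (1981).

Carroll, R. J. and Ruppert, D. (1982b). A comparison between maximum likelihood and generalized least squares in a heteroscedastic linear model. *J. Am. Statist. Assoc.* 77, 878–882.

Compton, S. and Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory.* Springer.

Jobson, J. D. and Fuller, W. A. (1980). Least squares estimation when the covariance matrix and parameter vector are functionally related. *J. Am. Statist. Assoc.* 75, 176–181.

Lepskii, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35, 454–466.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *J. Am. Statist. Assoc.* 86, 316–327.

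Li, K.-C. (1992). On principal Hessian directions for data visualization and dimension reduction. *J. Am. Statist. Assoc.* 87, 1025–1039.

Robinson, P. M. (1987). Asymptotically efficient estimation in the presence of heteroskedasticity of unknown form. *Econometrica* 55, 875–891.

Sarantsev, A. (2026). Fast convergence for weighted least squares estimates. arXiv:2605.00198.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer.

Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press.

Zhou, J., Venkataramanan, R. and Zou, H. (2026). Precise asymptotics for dense high-dimensional Huber regression under heteroscedasticity. arXiv:2610.20798.

## Appendix A

We collect notation and tools. The problem and our estimates are scale equivariant, so we take $\lambda=1$. "With high probability" means with probability at least $1-N^{-3}$. Since $D\ge\log N$, unions over polynomially many events below affect only the constants. The subscript in $P_0,E_0$ denotes the exact model (1.1).

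For a unit vector $u$, signed so that $u'b\ge0$, put $\delta=\rho(u,b)$. Write $b=(1-\delta^2)^{1/2}u+\delta e$ with $e\perp u$ a unit vector. Then $v=xu$ and $w=xe$ are independent standard normal variables, and

$$\tau=\zeta+\delta w,\qquad \zeta=\beta_0+(1-\delta^2)^{1/2}v .$$

By B2, $G=H-H(0)$ satisfies $s^{1/A}G(t)\le G(st)\le s^AG(t)$ for $s\ge1$ and $t>0$. The function $g=G/H$ is nondecreasing with values in $[0,1]$, and

$$H(st)\le s^AH(t),\qquad \tfrac12\min\{1,s^{1/A}g(t)\}\le g(st)\le s^Ag(t),\qquad (\log H)'(t)\le Ag(t)/t. \tag{A.1}$$

Since $|y|f(y)\le A$, and by (2.1), we have for $I\subset[-2A-32,2A+32]$

$$\sup_y|P(Y>y\mid x)-P_0(Y>y\mid x)|\le Ak(x),\qquad E\{k(x)^2\mid v\in I\}\le C\kappa^2. \tag{A.2}$$

For $T\ge2\delta$, monotonicity of $g$ gives

$$\delta g(\delta)^2/2\le V(\delta,T)\le\delta g(T)^2\le\delta. \tag{A.3}$$

In particular $R_f(a,\kappa)\ge\min(a,1)$.

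**Lemma A.1.** *(a) Let $\delta\le\delta'\le1$, $T\in[2\delta,2]$ and $T'=T\vee2\delta'$. Then $T'\le(\delta'/\delta)T$ and $V(\delta,T)\le3(\delta/\delta')V(\delta',T')$.*

*(b) If $L\ge1$ and $L\kappa\le1/6$, then $R_f(La,L\kappa)\le\Lambda R_f(a,\kappa)$, where $\Lambda$ depends only on $L$ and $A$.*

*Proof.* (a) The first claim follows from $T\ge2\delta$. Splitting the integral at $\delta'$ gives
$$V(\delta,T)\le\delta g(\delta')^2+(\delta/\delta')^2V(\delta',T').$$
Now apply the first inequality of (A.3).

(b) Let $(\delta,T)$ satisfy (2.2) and put $\delta'=\Lambda\delta$. We may assume $\delta'\le1$, and we show that $\delta'$ is $(La,L\kappa)$-visible when $\Lambda$ is large. By (a), $V(\delta',T')\ge\Lambda(a+\kappa^2T)/3$. If $T\ge2\Lambda^{1/2}\delta$, then $T'\le\Lambda^{1/2}T$ and this suffices.

Otherwise $T'=2\delta'$ and $\delta'/T\ge\Lambda^{1/2}/2$. By (2.2) and (A.3), $g(T)\ge\kappa$. So (A.1) gives $g(\delta')\ge3L\kappa$ for large $\Lambda$, and (A.3) gives $V(\delta',T')\ge2L^2\kappa^2T'$. Average this bound with $V(\delta',T')\ge\Lambda a/3\ge2La$. □

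We use the following standard facts, in which $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm.

**F1.** Let $(U_i,\xi_i)$ be i.i.d., with $U_i\in\mathbb R^2$ and $\xi_i$ standard normal, not necessarily independent of $U_i$. The supremum over halfplanes $S$ of $|n^{-1/2}\sum_{i\le n}\{\xi_i1_S(U_i)-E\xi1_S(U)\}|$ has $\psi_2$-norm bounded by an absolute constant (van der Vaart and Wellner (1996), Theorems 2.14.1 and 2.14.5).

**F2.** Let $Z$ be a centered process on a Euclidean space of dimension $p+1$, with $Z(0)=0$ and $\|Z(\gamma)-Z(\gamma')\|_{\psi_2}\le C\|\gamma-\gamma'\|$. With high probability, $\sup_{\|\gamma\|\le R}|Z(\gamma)|\le C'RD^{1/2}$ (Vershynin (2018), Theorem 8.1.6).

**F3.** Let $X\in\mathbb R^{p+1}$ satisfy $\|X\gamma\|_{\psi_2}\le C\{E(X\gamma)^2\}^{1/2}$ for all $\gamma$. For $n\ge C'D$ independent copies, with high probability $n^{-1}\sum(X_i\gamma)^2$ is within a factor 2 of $E(X\gamma)^2$ for all $\gamma$ (Vershynin (2018), Section 4.6).

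## Appendix B

**Lemma B.1.** *Let $1/N\le d\le2^{-7}$ and $8d\le\delta=\rho(u,b)\le12d$. Suppose a batch of size $n$, independent of $u$, satisfies*

$$V(d,T)\ge C_2(D/n+\kappa^2T)\quad\text{for some }T\in[2d,2], \tag{B.1}$$

*with $C_2$ large. Then with high probability the probe gives $\rho(\hat e,e)\le1/100$.*

*Proof.* By (A.3), $nd\ge C_2D$. So with high probability $n_j\asymp nt_j$ for every slab of every configuration. We condition on slab membership, separately for each sign and anchor.

*Every configuration is nearly of rank one.* Under $P_0$, the law of $Y$ given $x$ depends only on $(v,w)$. Hence, for fixed $m$ and $y$,

$$E_0[1\{Y-mv>y\}\,x(I_p-uu')\mid\text{slab }j]=\mu_j(m,y)\,e',$$

where $\mu_j(m,y)=E_0[w1\{Y-mv>y\}\mid\text{slab }j]$. By (A.2) and the Cauchy–Schwarz inequality, the true expectation differs from this by a vector of length at most $C\kappa$.

For a unit vector $q\perp u$, let $Z_j(q)$ be the supremum in F1 for slab $j$, with $U=(v,Y)$ and $\xi=xq$. These $O(\log N)$ variables are independent, so $E\exp\{c\sum_jZ_j(q)^2\}\le N^{C}$. Take a union bound over a $\frac12$-net of at most $5^p$ vectors $q$, and over the $O(N)$ signs and anchors. With high probability, every configuration then satisfies

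$$M=\nu e'+\Delta,\qquad \nu_j=n_j^{1/2}\mu_j(m,y_j),\qquad \|\Delta\|\le C_1(D^{1/2}+\kappa n_+^{1/2}). \tag{B.2}$$

Here $C_1$ does not depend on $C_2$. We set $B_1=100C_1$.

*One configuration has a large signal.* Choose the sign with $u'b>0$, the slope $m=(1-\delta^2)^{1/2}$, and an anchor within $d$ of $-\beta_0/m$. Let $J$ be the largest integer with $2^Jd<T$. Then $n_+\le CnT$ and

$$V(d,T)\le4d^2\sum_{j\le J}g(t_j)^2/t_j. \tag{B.3}$$

Fix a slab and write $t=t_j$. On it, $0.86t\le\zeta\le2.2t$, and $\delta\le1.5t$. Up to the constant $\beta_0$, the variable $Y-mv$ is $Y-\zeta$, which under $P_0$ equals $\delta w+H(\tau)\epsilon$. Let $y$ be the sample upper decile of $Y-\zeta$.

Under $P_0$, $Y-\zeta$ is positive with conditional probability at least $1/4$. The conditional density of $\tau$ is at most $C/t$, and $|\tau|\le Ct(1+|w|)$. By B3 and (A.1), constants can therefore be chosen so that $Y-\zeta$ exceeds $cH(t)$ with probability at least $0.2$, and exceeds $C\{H(t)+\delta\}$ with probability at most $0.02$. By (A.2) and Hoeffding's inequality, with high probability

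$$cH(t)\le y\le C\{H(t)+\delta\}. \tag{B.4}$$

Pairing $w$ with $-w$, we see that $\mu_j$ is the average over the slab of

$$\int_0^\infty w\Big\{F\Big(\frac{y+\delta w}{H_-}\Big)-F\Big(\frac{y-\delta w}{H_+}\Big)\Big\}\phi(w)\,dw,\qquad H_\pm=H(\zeta\pm\delta w),$$

where $\phi$ is the standard normal density. Since $y>0$ and $H_-\le H_+$, the integrand is nonnegative. Thus the effects of the mean and of the scale cannot cancel.

Suppose $\delta\le H(t)$, and keep only $w\in[0.1,0.2]$. Then $\zeta\pm\delta w\in[t/2,3t]$, and both arguments of $F$ are bounded by a constant. By B2 and (B.4), they differ by at least
$$y(1/H_--1/H_+)\ge c\,\delta g(t)/t .$$

Suppose instead $\delta>H(t)$. Then $y\le C'\delta$ for some $C'\ge1$, and we keep only $w\in[C',C'+1]$. The second argument of $F$ is at most 0, and the first is at least $c$.

In both cases B3 gives $\mu_j\ge c\,d\,g(t_j)/t_j$. By (B.3), $\|\nu\|^2\ge cnV(d,T)$.

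*Selection.* If $C_2$ is large, (B.1) and (B.2) show that (2.3) is at least $B_1\kappa$ for this configuration. The same then holds for the configuration selected, for which (B.2) gives $\|\Delta\|\le\|M\|/100$. If $q_0$ is the leading left singular vector, then $\|M\|\hat e'=(q_0'\nu)e'+q_0'\Delta$. Hence $\rho(\hat e,e)\le\|\Delta\|/\|M\|$. □

**Lemma B.2.** *Suppose a stage of Step (ii) starts with $\rho(u,b)\le d$ and its batch satisfies (B.1). With high probability it ends with $\rho(u,b)\le d/2$.*

*Proof.* For $j=1,2$, the component of $u+10df_j$ orthogonal to $b$ is $10d(f_j+r_j)$, with $\|r_j\|\le0.1+d\le0.11$. So each probing vector is at distance between $8d$ and $12d$ from $b$, and Lemma B.1 applies. Moreover, the cosine of the angle between these two components is at most $1/4$ in absolute value.

Let $\Pi_j$ project on the plane spanned by $b$ and the $j$th probing vector, and let $\hat\Pi_j$ project on the plane returned. Then
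$$\|\hat\Pi_j-\Pi_j\|\le0.01,\qquad \|b-\hat\Pi_jb\|\le0.12d .$$
The second smallest eigenvalue of $2I_p-\Pi_1-\Pi_2$ is at least $3/4$. So that of the nonnegative definite matrix $Q=2I_p-\hat\Pi_1-\hat\Pi_2$ is at least $1/2$. The new $u$ is an eigenvector for the smallest eigenvalue of $Q$. Therefore
$$\rho(u,b)^2\le2b'Qb\le4(0.12d)^2<d^2/4 .\qquad□$$

**Lemma B.3.** *If the batch in Step (i) has size $n$, and $g(1)^2\ge C_3(D/n+\kappa^2)$ with $C_3$ large, then with high probability that step gives $\rho(u,b)\le2^{-7}$.*

*Proof.* Under $P_0$ the two averages have expectations $m_1(y)b'$ and $m_2(y)bb'$, where $m_j(y)=\mathrm{Cov}_0\{1(Y>y),(xb)^j\}$. By (A.2), and (2.1) with $I=\mathbb R$, the true expectations differ from these by at most $C\kappa$.

With high probability the sampling errors are at most $C(D/n)^{1/2}$, uniformly in $y$. To see this, let $q$ range over a $\frac14$-net of the sphere. The products of $1(Y>y)$ with $1$, $(xq)^2$ and the positive and negative parts of $xq$ are monotone in $y$. Each family is covered by $O(N)$ brackets of $L_1$-size $1/N$, and Bernstein's inequality applies to the endpoints.

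By the last argument of Lemma B.1, it remains to show that $m^*=\sup_{j,y}|m_j(y)|\ge cg(1)$. Note that $|\mathrm{Cov}_0\{\psi(Y),(xb)^j\}|\le m^*\int|\psi'|$ for bounded Lipschitz $\psi$.

First let $\psi$ be Huber's function with corners at $\pm K_0\{1+H(1)\}$. By symmetry of $F$ and (A.1),
$$|E_0\{\psi(Y)\mid\tau\}-\tau|\le|\tau|\,P\{(1+|\tau|)^A(1+|\epsilon|)\ge K_0\mid\tau\}.$$
For a large constant $K_0$ this gives $\mathrm{Cov}_0\{\psi(Y),xb\}\ge1/2$. Thus

$$m^*\ge c/\{1+H(1)\}. \tag{B.5}$$

This settles the case $H(1)\le1$.

Otherwise take $\psi(y)=\min\{1,|y|/H(1)\}$. The function $\chi(t)=E\psi\{H(t)\epsilon\}$ is nondecreasing for $t\ge0$, and $\chi(2)-\chi(1)\ge cg(1)$ by B2 and B3. Comparing two independent copies of $\tau$, one with $|\tau|<1$ and one with $|\tau|>2$, gives
$$\mathrm{Cov}\{\chi(|\tau|),\tau^2\}\ge cg(1).$$
Now $|\psi(Y)-\psi\{H(\tau)\epsilon\}|\le|\tau|/H(1)$, and $\tau^2=(xb)^2+2\beta_0xb+\beta_0^2$. Hence $m^*\ge cg(1)-C/H(1)$. By (B.5), $C/H(1)\le C'm^*$, and the claim follows. □

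**Proof of Theorem 1.** Put $a=D/N$ and $\delta_*=R_f(La,L\kappa)$, where $L$ is a large constant and $\kappa_0\le1/(6L)$. By Lemma A.1(b) it suffices to show $\rho(\hat u,b)\le C\delta_*$. We may assume $\delta_*<2^{-7}$.

Let $K_*$ be the largest integer with $2^{-K_*}>\delta_*$. Since $\delta_*\ge La$, we have $7\le K_*\le\log_2N$. For $7\le K\le K_*$ and $0\le l\le K$, Lemma A.1(a) supplies $T\in[2^{1-l},2]$ with

$$3V(2^{-l},T)\ge2^{K-l}La+L^2\kappa^2T .$$

For large $L$, the case $l=0$ gives the hypothesis of Lemma B.3, by (A.1) and (A.3). The cases $7\le l<K$ give (B.1) for batch $l$.

There are $O(\log^2N)$ stages in all. So with probability at least $1-1/N$, we have $\rho(u_K,b)\le2^{-K}$ for every $K\le K_*$. On this event Step (iii) selects some $K\ge K_*$, and

$$\rho(\hat u,b)\le\rho(\hat u,u_{K_*})+\rho(u_{K_*},b)\le3\cdot2^{-K_*}\le6\delta_* .\qquad□$$

## Appendix C

**Proof of Theorem 2.** Condition on the first third of the sample, and suppose the conclusion of Theorem 1 holds. Use the notation of Appendix A with $u=\hat u$. Put $X=(1,x)$ and $r=\delta\vee h$. By B4 we may assume $h\le1/2$. For each interval $I$, let $\zeta_I$ be the value of $\zeta$ at its midpoint, and put

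$$r_I=|\zeta_I|\vee r,\qquad s_I=H(r_I),\qquad \|\gamma\|_I^2=E\{(X\gamma)^2\mid v\in I\}.$$

With high probability the counts $n_I$ are of order $Nh$ in both remaining subsamples. We condition on interval membership. Up to (C.3), the constants do not depend on $B_2$.

*The errors within an interval.* Given $v\in I$, we have $|\tau|\le r_I(2+|w|)$. We also have $P(|\tau|\le\alpha r_I)\le C\alpha$ for $\alpha\le1/4$, as the following cases show.

- If $r_I=\delta$, the density of $\delta w$ is at most $1/r_I$.
- If $r_I=h$, the density of $\zeta$ is at most $C/r_I$.
- If $r_I=|\zeta_I|$, the event confines $\delta w$ to an interval of length $2\alpha r_I$ at distance at least $r_I/4$ from zero, which has probability at most $C\alpha$.

By B3, (A.1) and (A.2), the error $\xi=Y-\tau$ therefore satisfies

$$P(|\xi|\le cs_I\mid v\in I)\le0.1,\qquad P(|\xi|>Cs_I\mid v\in I)\le0.1. \tag{C.1}$$

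By the median condition, $E(|\xi-q|-|\xi|\mid x)\ge0$ for all $x$ and real $q$. If $k(x)\le1/2$ and $|w|\le K_1$, a constant, it is at least
$$\tfrac12\int_0^{|q|}\{2F(y/Cs_I)-1\}\,dy\ \ge\ c\min(q^2/s_I,|q|).$$

Given $v\in I$, the density of $v$ is comparable to the uniform density, and the orthogonal part of $x$ is independent of $v$ and normal. Hence $\|X\gamma\|_{\psi_2}\le C\|\gamma\|_I$. The Paley–Zygmund inequality gives $|X\gamma|\ge\|\gamma\|_I/2$ with probability at least some $c_4>0$. Choose $K_1$ and $\kappa_0$ so that $\{k(x)>1/2\}\cup\{|w|>K_1\}$ has conditional probability at most $c_4/2$. Then

$$E(|\xi-X\gamma|-|\xi|\mid v\in I)\ge c\|\gamma\|_I^2/s_I\qquad\text{when }\|\gamma\|_I\le s_I. \tag{C.2}$$

*Weighted fits.* Consider a least absolute deviations fit on any set of intervals, with fixed weights $\omega_I\asymp1/s_I$. Put $\|\gamma\|_*^2=\sum n_I\|\gamma\|_I^2/s_I^2$, the sum being over that set. We claim that with high probability its error satisfies

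$$\|\gamma\|_*\le C_5D^{1/2}. \tag{C.3}$$

On the sphere $\|\gamma\|_*=R=C_5D^{1/2}$ we have $\|\gamma\|_I\le s_IR/n_I^{1/2}\le s_I$, provided $B_2$ is large relative to $C_5$. By (C.2), the expected increase of the criterion over its value at the true parameter is at least $cR^2$. By F2, its fluctuation is at most $CRD^{1/2}$. For large $C_5$ the increase is therefore positive on the whole sphere, and convexity gives (C.3).

Apply (C.3) first to each single interval in Step (iv). By F3 and Markov's inequality, for large $B_2$ at most a tenth of the fitted values in $I$ are in error by more than $cs_I/2$, with $c$ as in (C.1). With (C.1) and Hoeffding's inequality, this gives $\hat s_I\asymp s_I$ for all $I$.

Next apply (C.3) to Step (v), whose weights are independent of its data. From now on $\|\cdot\|_*$ refers to all the intervals. By F3, for large $B_3$ the ellipsoid $\mathcal E$ contains $(\beta_0,\beta)$, and the final error $\gamma=(\hat\beta_0-\beta_0,\hat\beta-\beta)$ satisfies

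$$\|\gamma\|_*^2\le CD. \tag{C.4}$$

These events together fail with probability at most $1/N$. Since $b$ competes in Step (vi), $\rho(\hat b,\hat u)\le\delta+1/N$. Thus $\rho(\hat b,b)\le2\delta+1/N\le CR_f(a,\kappa)$.

*The weights are nearly the true ones.* We show that

$$H(r)\le CH(a). \tag{C.5}$$

Put $d=R_f(a,\kappa)/2$, so that $r\le Cd$. If $d<16a$, then (C.5) follows from (A.1). Otherwise, since $d$ is not visible, (A.3) gives $g(d)^2<2a/d+4\kappa^2<1/4$. Hence $H(d)\le2H(0)$, and (C.5) again follows.

Consider the measure $\sum n_Is_I^{-2}\mathcal L(v\mid v\in I)$. Its density is at most $CNH(r)^{-2}$. Its mass is at least

$$cN\int_0^1H(t\vee r)^{-2}dt\ \ge\ c'N\max\{W(a),\,rH(r)^{-2}\}.$$

For the first bound, if $\delta\le1/2$ then $\zeta$ covers $[0,1]$ as $v$ runs over the intervals, while if $\delta>1/2$ then every $s_I\le CH(r)$. The second bound uses (C.5). After normalization this measure has density at most $C/r$, and so variance at least $cr^2$.

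Write $\hat\beta-\beta=\gamma_1u+\gamma_\perp$ with $\gamma_\perp\perp u$, and $\gamma_0=\hat\beta_0-\beta_0$. Since $\|\gamma\|_I^2=E\{(\gamma_0+\gamma_1v)^2\mid v\in I\}+\|\gamma_\perp\|^2$, inequality (C.4) gives

$$\|\gamma_\perp\|^2+r^2\gamma_1^2\le Ca/W(a).$$

Now project the identity $b=\hat\beta-\gamma_1u-\gamma_\perp$ on the orthogonal complement of $\hat b$. As $\rho(\hat b,u)\le2r$,
$$\rho(\hat b,b)\le2r|\gamma_1|+\|\gamma_\perp\|\le CR_w(a).$$
This completes the proof of (3.1).

For (3.2), note that (A.1) and (C.5) give $H(|\zeta|\vee r)\le C(1+|w|)^AH(|\tau|\vee a)$. Given $v$, the variable $X\gamma$ is normal. So by the Cauchy–Schwarz inequality the left side of (3.2) is at most
$$CE\{(X\gamma)^2/H(|\zeta|\vee r)^2\}.$$
The region $|v|\le2A+2$ contributes at most $C\|\gamma\|_*^2/N$. Outside it $|\zeta|\vee r\ge1/2$, so the contribution is at most $C\|\gamma\|^2/H(1)^2$. This too is at most $C\|\gamma\|_*^2/N$, because every $s_I\le CH(1)$. Now apply (C.4). □

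## Appendix D

**Proof of Theorem 3.** We use Fano's inequality in the following form. If $\mathrm{KL}(P_j\|Q)\le K$ for $j=1,\dots,M$, then any rule for identifying $j$ from $N$ observations errs, for some $j$, with probability at least $1-(NK+\log2)/\log M$.

Fix a unit vector $u$. Since $p\ge3$, there are $M\ge\max(16,e^{cp})$ unit vectors $e_j\perp u$ at mutual distances at least $1/10$. The error probability is then at least $1/2$ when $K$ is a small enough multiple of $a$.

*(a)* Let $c_0,c_1,c_2$ be small constants, chosen in that order. Put

$$\kappa_1=c_0\kappa,\qquad r=c_1R_f(a,\kappa_1/5),\qquad \delta=\min\{r,\ c_2R_w(a)\}.$$

Then $c_1a\le r\le1/2$. By Lemma A.1(b), $\delta\ge c\min\{R_f(a,\kappa),R_w(a)\}$. The directions $b_j=(1-\delta^2)^{1/2}u+\delta e_j$ are $c\delta$-separated in $\rho$. It therefore suffices to find, for each $b_j$, a law $P_j\in\mathcal N(\kappa)$ with $\pi\equiv0$ that is close to a common law $Q$.

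Under $b_j$ we have $\tau=\zeta+\delta w$, where $w=xe_j$ and $\zeta$ does not depend on $j$. Put

$$t=|\zeta|\vee r,\qquad \ell=\log\{H(\tau)/H(t)\},\qquad q(t)=rg(t)/t .$$

Let $Q$ be the law under which $Y=\zeta+H(t)\epsilon$.

We have $\big||\tau|-t\big|\le r(1+|w|)$ and $|\tau|\le t(1+|w|)$. In particular $e^\ell\le(1+|w|)^A$. If $|\tau|\ge t/2$, then (A.1) gives

$$|\ell|\le C(1+|w|)^{A+1}q(t). \tag{D.1}$$

If $|\tau|<t/2$, then $t\le2r(1+|w|)$ and

$$|\ell|\le\min\big[Ag(t)\log(t/|\tau|),\ -\log\{1-g(t)\}\big]. \tag{D.2}$$

The second bound in (D.2) gives $\min(1,|\ell|)\le2g(t)\le4(1+|w|)q(t)$. Thus (D.1) always holds with $\min(1,|\ell|)$ on the left.

We now hide the change of scale wherever it is small. Let $T_*=\sup\{t\in[r,1]:q(t)>\kappa_1\}$. Define the *hidden region* to be

- all of $\mathbb R^p$, if this set is empty;
- $\{x:t>T_*\}$, if $T_*<1$;
- empty, if $T_*=1$.

Let $P_j$ have $\eta=-\ell$ on the hidden region and $\eta=0$ elsewhere.

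On the hidden region $q(t)\le\kappa_1(1+|\zeta|)^A$, by (A.1). So $k(x)\le C\kappa_1(1+|w|)^{A+1}(1+|\zeta|)^A$. For any unit vector $u_1$, it follows that
$$E\{k(x)^2\mid xu_1=y\}\le C\kappa_1^2(1+|y|)^C .$$
The product of $(1+|y|)^C$ and $\phi(y)$ is bounded and integrable. Hence (2.1) holds when $c_0$ is small.

By C1,

$$\mathrm{KL}(P_j\|Q)\le AE\big[(1+|w|)^{A^2}\{\delta^2w^2H(t)^{-2}+\ell^2\,1(x\text{ not hidden})\}\big].$$

The variable $\zeta$ has a bounded density and is independent of $w$, and $r\ge c_1a$. So the first term is at most $Cc_1^{-2A}\delta^2W(a)\le Cc_1^{-2A}c_2^2a$.

The second term vanishes if everything is hidden. Otherwise put $T=2T_*$. By the first bound in (D.2), integrating over $\tau$ for fixed $w$, the event $|\tau|<t/2$ contributes at most $Crg(r)^2$. By (D.1), the rest contributes at most $C\{rg(r)^2+V(r,T_*)\}$, plus $Cq(1)^2$ from $t>1$ when $T_*=1$. Monotonicity of $g$ gives

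$$V(r,T)\ge T_*q(T_*)^2/2\ge\kappa_1^2T/4. \tag{D.3}$$

By (A.3) and (D.3), the second term is thus at most $CV(r,T)$.

The number $\delta'=r/(2c_1)$ is not $(a,\kappa_1/5)$-visible. Lemma A.1(a) and (D.3) give

$$V(r,T)\le3(r/\delta')(a+\kappa_1^2T'/25)\le6c_1a+\tfrac3{25}\kappa_1^2T\le6c_1a+\tfrac{12}{25}V(r,T).$$

So $V(r,T)\le12c_1a$, and

$$\mathrm{KL}(P_j\|Q)\le C(c_1+c_1^{-2A}c_2^2)\,a .$$

Taking $c_1$ and then $c_2$ small proves (a).

*(b)* Take $u=b$, $r=c_1a$ and $\delta=c_2R_w(a)$. Keep $\tau=\beta_0+xb$ and the scales $\sigma_i=H(\tau_i)$ fixed. Let $P_j$ be the law with $Y=\tau+\delta xe_j+H(\tau)\epsilon$, and $Q$ the law with $Y=\tau+H(|\tau|\vee r)\epsilon$. By C1 and (A.1),

$$\mathrm{KL}(P_j\|Q)\le Cc_1^{-2A}\delta^2W(a)+C\int_0^r\log^2(r/t)\,dt\le C(c_1^{-2A}c_2^2+c_1)\,a .$$

The scales are the same function of $x$ under every $P_j$, so supplying them does not help to identify $j$. Fano's inequality shows that, for some $j$, the component of $\beta^*-b-\delta e_j$ orthogonal to $b$ has length at least $\delta/20$ with $P_j$-probability at least $1/2$. By equivariance, the law of $\beta^*-b-\delta e_j$ under $P_j$ is the law of $\beta^*-b$ under (1.1). □
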